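# On the Price of Limiting Running Buffers in Tabletop Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labeled tabletop rearrangement instance with external buffers has two optima: the least number $r$ of objects that must be buffered at once, and the least number $\tau$ that must be buffered in total. One plan need not attain both. We ask how many objects must be buffered in total when only $b\ge r$ buffers exist, and we determine the worst case exactly. It is $\tau$ if $\tau\le b$. For $\tau>b$, it is unbounded when $b\le 2r-3$, and it equals
$$\tau+(r-1)\left\lfloor\frac{\tau-2r+2}{b-2r+3}\right\rfloor$$
when $b\ge 2r-2$. All these worst cases occur with congruent discs. For symmetric dependency graphs and $b=r$, the worst ratio to $\tau$ is $\Theta(\log r)$. On the algorithmic side, we compute a shortest plan for $n$ objects and $b$ buffers in time $n^{O(b)}$. Under the Exponential Time Hypothesis, time $n^{o(b)}$ is impossible, even for congruent discs.

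## I. Introduction

A robot that rearranges objects on a table often has to set some of them aside. Each such object costs one extra pick-n-place, and it occupies a storage slot until its goal is free. Han et al. [2] minimized the first cost, the number of *total buffers*. The optimum is the size MFVS of a minimum feedback vertex set of the dependency graph. Gao, Feng and Yu [1] minimized the second cost, the number of *running buffers*, whose optimum is MRB. They also found that the objectives can conflict: a ten-object instance has $\mathrm{MRB}=2$ and $\mathrm{MFVS}=3$, yet every plan with two slots buffers at least four objects. In their experiments with uniform cylinders, such a conflict almost never appeared.

This leaves a design question. *How much storage beyond the feasible minimum guarantees a short plan?* Let $T_b$ be the least number of total buffers in a plan with at most $b$ running buffers. We make three contributions.

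First, we find the exact worst case of $T_b$ in terms of $b$, MRB and MFVS (Theorem IV.1). The example of [1] turns out to be extremal for its parameters. Just beyond it, there are instances of $n$ congruent discs with $\mathrm{MRB}=3$, $T_4=4$ and $T_3=\Omega(n)$. Such behavior ends at $b=2\,\mathrm{MRB}-2$. For every $\varepsilon>0$, some plan has at most $(2+1/\varepsilon)\,\mathrm{MRB}$ running buffers and at most $(1+\varepsilon)\,\mathrm{MFVS}$ total buffers, and the factor $2+1/\varepsilon$ is optimal.

Second, for symmetric dependency graphs, the worst ratio $T_{\mathrm{MRB}}/\mathrm{MFVS}$ is $\Theta(\log\mathrm{MRB})$ (Theorem IV.2).

Third, $T_b$ and an optimal plan can be computed in time $n^{O(b)}$ (Theorem V.1). The problem is W[1]-hard in $b$, and the exponent is optimal up to a constant factor under the Exponential Time Hypothesis, ETH (Theorem III.2). Our reduction to discs also shows that computing MRB is NP-hard for uniform cylinders, which [1] left open.

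**Related work.** In [1], total buffers are minimized subject to MRB by integer programming. The extended version [3] proves that computing MRB is NP-hard for specially shaped objects.

The same game on digraphs arose earlier in the rerouting of optical networks, where MRB is called the *process number* [4]. The closest earlier work is by Cohen, Coudert, Mazauric, Nepomuceno and Nisse [5]. We quote it from memory, and none of our proofs depends on it. They show that optimizing one objective subject to the other is NP-hard, and that $T_{\mathrm{MRB}+q}/\mathrm{MFVS}$ is unbounded for every constant $q$. Unboundedness for digraphs is therefore theirs, and their examples may cover the whole range $b\le2r-3$. To our knowledge, the end of that range and the exact value beyond it are new. For symmetric digraphs, they bound $T_{\mathrm{MRB}}/\mathrm{MFVS}$ by MRB, give examples approaching 3, and conjecture that 3 is an upper bound. Theorem IV.2 rules out every constant bound.

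MRB is within one of the directed pathwidth, which can be tested against a fixed bound in polynomial time by submodular uncrossing [6], [7]. We borrow that technique. It does not apply directly, because uncrossing can increase the total number of buffers. Our lower bound in Sec. IV-A uses the flower argument familiar from kernels for feedback vertex set [11]. The passage to discs through graphs of degree two follows the idea used for MFVS in [2].

**Paper organization.** Sec. II fixes the model. Sec. III treats discs and hardness. Sec. IV proves the lower and upper bounds, Sec. V gives the algorithm, and Sec. VI concludes.

## II. Preliminaries

### A. Labeled Rearrangement with Bounded Buffers

The dependency graph $G=(V,E)$ has an arc $u\to v$ when the goal pose of $u$ overlaps the start pose of another object $v$. We also allow loops as a construction device. They are removed in Sec. III-A.

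A *state* is a map $\sigma:V\to\{0,1,2\}$, standing for start, buffer and goal, such that no arc $u\to v$ has $\sigma(u)=2$ and $\sigma(v)=0$. Its *buffer* is $X(\sigma)=\sigma^{-1}(1)$, and its *load* is $|\sigma|=|X(\sigma)|$. States are ordered coordinatewise.

There are three moves: a *lift* $0\to1$, a *drop* $1\to2$, and a *direct move* $0\to2$. A lift is always legal. A drop or direct move of $v$ is legal when no out-neighbor of $v$ is at its start just before the move. Thus a looped vertex must be lifted. A *route* is a sequence of legal moves, and a *plan* is a route from the all-0 state to the all-2 state. A plan with $t$ lifts has $n+t$ pick-n-places.

**Problem 1.** Given $G$ and $b$, find a plan of load at most $b$ with the fewest lifts.

The optimum is $T_b(G)$, or $\infty$ if no such plan exists. MRB is the least $b$ with $T_b<\infty$.

Three observations are used throughout.

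* *Reversal.* Reversing time and all arcs, and replacing $\sigma$ by $2-\sigma$, maps plans to plans with the same loads and lifted set.
* *Looped cliques.* If a set carries all possible arcs and loops, then all its vertices are lifted before any is dropped.
* *Cycles.* Just before a direct move of $v$, every cycle through $v$ contains a buffered vertex. Otherwise the successor of $v$ on the cycle is at its goal, hence so is the next vertex, and so on around to $v$.

By the last observation the lifted set meets every cycle, so $T_b\ge\mathrm{MFVS}$.

The *task* of two states $\alpha\le\beta$ is the triple $(X,Q,Y)$, where $X=X(\alpha)$, $Y=X(\beta)$ and $Q=\{v:\alpha(v)=0,\ \beta(v)=2\}$.

**Lemma II.1.** Let $F$ be a feedback vertex set. There is a route from $\alpha$ to $\beta$ with at most $|Y|+|Q\cap F|$ lifts and load at most $|X|+|Y|+|Q\cap F|$.

*Proof.* Lift $(Y\setminus X)\cup(Q\cap F)$. Move the acyclic set $Q\setminus F$ directly, sinks first. Then drop every buffered object outside $Y$. These moves are legal because no object at its goal in $\beta$ depends on an object at its start in $\beta$. ∎

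In particular, $T_b=\mathrm{MFVS}$ whenever $b\ge\mathrm{MFVS}$.

### B. The Unlabeled Setting

For interchangeable objects the two objectives never conflict. Suppose a plan of load $r\le n$ vacates the starts in the order $s_1,\dots,s_n$ and fills the goals in the order $g_1,\dots,g_n$. Then $g_i$ overlaps no start later than $s_{i+r}$. We may therefore lift $s_1,\dots,s_r$, move $s_{i+r}$ directly to $g_i$ for $i=1,\dots,n-r$, and empty the buffer. This uses $r$ lifts in total. A similar argument relates token jumping to token addition and removal [10]. From now on all objects are labeled.

## III. Structural Analysis and Hardness

### A. Congruent Discs Realize Every Trade-off

An *out-split* takes a vertex $v$ and a set of arcs leaving it. It adds a vertex $v'$ and the arc $v\to v'$, and replaces each chosen arc $v\to w$ by $v'\to w$. An *in-split* is the reversed operation.

**Lemma III.1.** Splits preserve $T_b$ for every $b$.

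*Proof.* By reversal, it suffices to treat an out-split $G'$ of $G$.

Given a plan for $G$, insert a direct move of $v'$ just before $v$ reaches its goal. At that moment no out-neighbor of $v$ in $G$ is at its start, so the move is legal. Loads and lifts are unchanged.

Given a plan for $G'$, forget $v'$, but regard $v$ as buffered whenever $v$ is at its goal and $v'$ is not. In that situation $v'$ is buffered, because of the arc $v\to v'$. We obtain an increasing sequence of states of $G$, changing at most one object at a time, with no larger load and no more lifts.

It remains to check that a looped $v$ does not jump from 0 to 2. This would require a direct move of $v$ in $G'$ with $v'$ already at its goal. If the loop stayed at $v$, the move is illegal. If it became $v'\to v$, then $v'$ cannot yet be at its goal. ∎

**Theorem III.1.** From any digraph $G=(V,E)$ one can construct, in polynomial time, an instance with $O(|V|+|E|)$ congruent discs that has the same $T_b$ for every $b$. It therefore has the same MRB and MFVS.

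*Proof.* Split off two arcs at a time until all in-degrees and out-degrees are at most 2. Then subdivide every arc, which is also a split. This leaves $O(|V|+|E|)$ vertices and no loops.

Form the graph on the start and goal poses that joins the goal of $u$ to the start of $w$ for each arc $u\to w$. Every arc has a subdivision vertex at one end, so every component is a star with at most two leaves. Use discs of radius 2 centered on one line. Put the centers of the stars at distinct multiples of 12, and their leaves at offsets $\pm3$. Exactly the prescribed pairs overlap. ∎

Computing MRB for digraphs is NP-hard [1, Theorem III.1], so it is NP-hard for congruent discs as well.

### B. Intractability in the Number of Buffers

We pass through a *pointer game*. There are $\omega$ pointers with positions in $\{0,\dots,L\}$, where $L\ge1$ is given in unary. There are also rules of the form "$p\ge x$ implies $q\ge x'$", with $p\ne q$ and $1\le x,x'\le L$. A *jump* increases one pointer by any amount, and all rules must hold afterwards. Let $J$ be the least number of jumps that takes all pointers from 0 to $L$.

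**Lemma III.2.** From a pointer game one can construct, in polynomial time, a digraph with $\mathrm{MRB}\ge\omega+1$ and $T_{\omega+1}=\omega+2+J$.

*Proof.* For each pointer $p$ take a path $p_0\to\dots\to p_L$. For each rule add the arc $p_{x-1}\to q_{x'}$. Let $A$ consist of all $p_0$ and a new vertex $a$. Let $Z$ consist of all $p_L$ and a new vertex $z$. Make $A$ and $Z$ looped cliques, and add all arcs from $Z$ to $A$. The clique $A$ gives $\mathrm{MRB}\ge\omega+1$.

Encode position $x$ of $p$ by buffering $p_x$, with the earlier vertices of its path at their goals and the later ones at their starts. Put $a$ at its goal and $z$ at its start. This assignment is a state exactly when all rules hold.

Given a solution of the game, lift $A$ and drop $a$. For a jump of $p$ from $x$ to $x'$, lift $p_{x'}$, move $p_{x'-1},\dots,p_{x+1}$ directly, and drop $p_x$. Finally lift $z$ and drop $Z$. The load is at most $\omega+1$, and there are $\omega+2+J$ lifts.

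Conversely, consider a plan of load at most $\omega+1$. Let $\alpha$ and $\beta$ be its first states with buffers $A$ and $Z$. Then $\alpha$ comes first, since otherwise all of $A\cup Z$ is buffered just before the first drop in $Z$.

Between $\alpha$ and $\beta$, no $p_0$ is at its start and no $p_L$ is at its goal. Hence every path contains a buffered vertex. A state in this range that immediately precedes a lift has load at most $\omega$. It therefore has exactly one buffered vertex on each path, and it encodes legal positions.

The first such state has its buffer inside $A$, so all positions are 0. The last has its buffer inside $Z$, so all positions are $L$. Consecutive ones are separated by one lift, so they differ by at most one jump. Thus at least $J+1$ lifts follow $\alpha$, and at least $\omega+1$ precede it. ∎

Bin Packing asks whether positive integers $a_1,\dots,a_m\le C$ fit into $h\ge2$ bins of capacity $C$. With numbers in unary, it is W[1]-hard in $h$ [8]. Under ETH it has no algorithm running in time $2^{o(m)}C^{o(h)}$ [9, Theorem 1.1].

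**Lemma III.3.** From such an instance one can construct a solvable pointer game with $3h$ pointers and size polynomial in $h,m,C$, such that the items fit if and only if $J\le3h(2m+1)$.

*Proof.* Put $D=C+1$, $N=2m+1$ and $L=ND-C$. For each bin $i\in\mathbb Z_h$ take pointers $u_i,v_i,y_i$. Impose the following conditions, each of which is a conjunction of rules.

* **(R1)** $y_i\le u_i\le y_i+D$ and $y_i\le v_i\le y_i+D$.
* **(R2)** For $t=2j$ with $1\le j\le m$: $u_{i+1}\ge tD-C$ implies $v_i\ge tD-C$.
* **(R3)** For the same $t$ and $0\le\lambda\le C$: $v_i\ge tD-\lambda$ implies $u_i\ge\min\{(t-1)D-\lambda+a_j,\ tD-C\}$.

The game is solvable: repeatedly advance all $v_i$, then all $u_i$, then all $y_i$, by one unit.

*From a packing to jumps.* For $t<N$, let $\lambda_i(t)$ be the total size of the items $j\le t/2$ in bin $i$. Let $\lambda_i(N)=C$. In round $t=1,\dots,N$, the three pointers of bin $i$ jump to $tD-\lambda_i(t)$, and the $y$-pointers go last. Every jump has length between 1 and $D$, so (R1) holds.

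If $t=2j$ and item $j$ lies in bin $i$, the other pointers go in the order
$$v_i,\ u_{i+1},\ v_{i+1},\ \dots,\ u_{i-1},\ v_{i-1},\ u_i.$$
This satisfies (R2). In every bin other than $i$, the $u$-pointer goes before the $v$-pointer, so (R3) holds there. In bin $i$ it holds because $\lambda_i(t)=\lambda_i(t-1)+a_j$.

*From jumps to a packing.* By (R1), every jump has length at most $D$. Since $L>(N-1)D$, a solution with at most $3hN$ jumps moves each pointer exactly $N$ times. Write the position of $p$ after $t$ jumps as $tD-\bar p(t)$. The lag $\bar p(t)$ is nondecreasing, from 0 to $C$. Hence $p\ge tD-C$ exactly when $p$ has made at least $t$ jumps.

When $y_i$ makes its $t$-th jump, (R1) applied to its old position gives $v_i\le tD$. So $v_i$ has made at most $t$ jumps, and (R1) applied to the new position gives $\bar v_i(t)\le\bar y_i(t)$. Similarly, when $u_i$ makes its $(t+1)$-st jump we have $y_i\le tD$, and then $\bar y_i(t)\le\bar u_i(t+1)$. Therefore $\bar v_i(t)\le\bar u_i(t+1)$ for $0\le t<N$, the case $t=0$ being trivial.

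Let $t=2j$. By (R2), the first of the $u$- and $v$-pointers to make its $t$-th jump is some $v_i$. At that moment $u_i\le(t-1)D-\bar u_i(t-1)<tD-C$. So (R3) gives
$$\bar v_i(2j)\ \ge\ \bar u_i(2j-1)+a_j\ \ge\ \bar v_i(2j-2)+a_j.$$
Assign item $j$ to this bin $i$. Each bin $i$ then receives total size at most $\bar v_i(2m)\le C$. ∎

The resulting digraph has $\mathrm{MRB}=b=3h+1$ and size polynomial in $h,m,C$. Applying Theorem III.1 gives the following.

**Theorem III.2.** Computing $T_b$ is W[1]-hard in $b$, and under ETH it cannot be done in time $n^{o(b)}$. Both statements hold for congruent discs with $b=\mathrm{MRB}$.

## IV. Lower and Upper Bounds on Total Buffers

### A. Lower Bound

Fix $k,m\ge1$, $0\le e\le2k$ and $d\ge0$. The graph $G(k,e,d,m)$ starts from a band $v_1,\dots,v_{k(m+2)}$, with an arc $v_i\to v_j$ whenever $0<j-i\le k$. Divide the band into consecutive blocks $B_0,\dots,B_{m+1}$ of size $k$. The blocks $B_1,\dots,B_m$ and their vertices are *inner*. Choose a set $W$ of $e$ vertices in $B_0\cup B_{m+1}$, and add:

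* a loop at each vertex of $W$;
* all arcs from inner vertices to $W\cap B_0$, and from $W\cap B_{m+1}$ to inner vertices;
* for each inner block, $d$ new looped *leaves*, joined in both directions to every vertex of that block.

**Lemma IV.1.** This graph has $\mathrm{MFVS}=e+dm$ and $\mathrm{MRB}\le k+1$. If $b<e+d$, then $T_b\ge\mathrm{MFVS}+km$.

*Proof.* There are $e+dm$ looped vertices, and deleting them leaves only forward arcs of the band. This gives MFVS.

Lift the band in order, dropping $v_{i-k}$ right after lifting $v_i$. Whenever the buffer is exactly an inner block, lift and drop its leaves one at a time. Finally drop $B_{m+1}$. This plan has load $k+1$.

Fix an inner vertex $v_i$. Each $v_j\in W\cap B_0$ gives a cycle that goes from $v_i$ to $v_j$, advances in steps of $k$ while the index stays below $i$, and then returns to $v_i$. Distinct choices of $j$ use distinct residues modulo $k$. Symmetrically, each vertex of $W\cap B_{m+1}$ gives a cycle through indices above $i$. Each of the $d$ leaves of the block gives a 2-cycle.

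These $e+d$ cycles meet only in $v_i$, so moving $v_i$ directly needs load at least $e+d$. If $b<e+d$, all $km$ inner vertices must be lifted, in addition to the looped ones. ∎

### B. Upper Bound

**Lemma IV.2.** Let $k\ge0$, $\mathrm{MRB}\le k+1\le b$, $b\ge2k$ and $\tau=\mathrm{MFVS}>b$. Put $d=b-2k+1$ and $m=\lfloor(\tau-2k)/d\rfloor$. Then $T_b\le\tau+km$.

*Proof.* Take a plan $P$ of load at most $k+1$, and cut it immediately before every lift. Each resulting *round* has at most one lift, and it begins and ends with load at most $k$.

List a minimum feedback vertex set $F$ as $f_1,\dots,f_\tau$, in the order in which its objects leave their starts in $P$. Note that $m\ge1$, and mark
$$f_{k+d},\ f_{k+2d},\ \dots,\ f_{k+md}.$$
Keep the rounds in which a marked object leaves its start. There are at most $m$ of them. Replace each remaining stretch of $P$ by the route of Lemma II.1. The tasks of these stretches satisfy the following upper bounds.

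| Stretch | $\lvert X\rvert$ | $\lvert Y\rvert$ | $\lvert Q\cap F\rvert$ |
|---|---|---|---|
| before the first kept round | $0$ | $k$ | $k+d-1$ |
| between consecutive kept rounds | $k$ | $k$ | $d-1$ |
| after the last kept round | $k$ | $0$ | $\tau-k-md\le k+d-1$ |

Each row sums to at most $2k+d-1=b$. The kept rounds have load at most $k+1\le b$.

Each kept round accounts for at most one lift of its own and at most $k$ lifts for the set $Y$ before it. The sets $Q\cap F$ are disjoint and contain only unmarked objects. The total is at most $m(k+1)+(\tau-m)=\tau+km$. ∎

**Theorem IV.1.** Let $b\ge r\ge1$ and $\tau\ge0$. Over all labeled instances with $\mathrm{MRB}\le r$ and $\mathrm{MFVS}=\tau$,
$$
\sup T_b=
\begin{cases}
\tau, & \tau\le b,\\[1mm]
\infty, & \tau>b \text{ and } b\le 2r-3,\\[1mm]
\tau+(r-1)\left\lfloor\dfrac{\tau-2r+2}{b-2r+3}\right\rfloor, & \tau>b \text{ and } b\ge 2r-2.
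\end{cases}
$$
The supremum is the same over instances of congruent discs.

*Proof.* Put $k=r-1$. The upper bounds are Lemmas II.1 and IV.2.

For the lower bounds, note that an isolated looped vertex adds one to both MFVS and $T_b$, and needs only one buffer. Such vertices alone settle the first case and the case $k=0$. In the second case use $G(k,b+1,0,m)$ with $m$ arbitrarily large. In the third use $G(k,2k,d,m)$ with $d$ and $m$ as in Lemma IV.2. In both, $e+d=b+1$, so Lemma IV.1 applies. Pad with isolated looped vertices until $\mathrm{MFVS}=\tau$. Theorem III.1 converts the graphs to discs. ∎

For $r=b=2$ and $\tau=3$ the formula gives 4, as in the example of [1]. The graph $G(2,4,0,m)$ becomes an instance of $O(m)$ discs with $T_4=4$ and $T_3\ge2m+4$. Its MRB is exactly 3, since $\mathrm{MRB}\le2$ would imply $T_3\le5$.

**Corollary IV.1.** For every $\varepsilon>0$, every labeled instance has a plan with at most $(2+1/\varepsilon)\,\mathrm{MRB}$ running buffers and at most $(1+\varepsilon)\,\mathrm{MFVS}$ total buffers. No smaller constant can replace $2+1/\varepsilon$, even for congruent discs.

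*Proof.* The case $\mathrm{MRB}=0$ is trivial. For $r=\mathrm{MRB}\ge1$ and $b=\lfloor(2+1/\varepsilon)r\rfloor$, we have $(r-1)/(b-2r+3)\le\varepsilon$. Conversely, let $2<c<2+1/\varepsilon$ and $b=\lfloor cr\rfloor$. As $\tau\to\infty$ and then $r\to\infty$, the worst ratio $T_b/\tau$ tends to $1+1/(c-2)>1+\varepsilon$. ∎

### C. Symmetric Dependency Graphs

A dependency graph is *symmetric* if every arc comes with its reverse. These are the graphs used in the hardness proof of [1]. Logarithms are to base 2.

**Lemma IV.3.** For every power of two $h\ge2$, there is a loopless symmetric graph with $\mathrm{MFVS}=2h$, $\mathrm{MRB}\le2h-1$ and $T_{2h-1}\ge2h+\frac h2\log h$.

*Proof.* Take looped cliques $\{p_1,\dots,p_h\}$ and $\{q_1,\dots,q_h\}$. The *dyadic intervals* are obtained from the integer interval $[1,h]$ by repeated halving. For each dyadic interval $[x,y]$ with $\ell\ge2$ elements, create $\ell/2$ *connectors*. Join each of them, in both directions, to $p_1,\dots,p_y$ and $q_x,\dots,q_h$.

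There are $\frac h2\log h$ connectors, and $\mathrm{MFVS}=2h$. Subdividing the loops preserves symmetry and every $T_b$, so we may work with the looped graph.

Let $c[x,y]$ count the connectors whose interval contains $[x,y]$. Then $c[x,x]=h-1$. If $[x,y]$ lies in a dyadic interval with $\ell\ge2$ elements, then
$$c[x,y]\ \ge\ \ell/2+\ell+\dots+h/2\ =\ h-\ell/2. \tag{1}$$

For a plan of load $2h-1$, first lift all $p_i$. Then, for $x=h,\dots,1$, lift the connectors whose interval ends at $x$, drop $p_x$, lift $q_x$, and drop the connectors whose interval begins at $x$. Finally drop all $q_i$. The peak at step $x$ is $h+c[x,x]=2h-1$.

Now take any plan of load at most $2h-1$. The two cliques are never entirely buffered together, so a drop in one precedes a lift in the other. By reversal, assume that some $p_i$ is dropped before some $q_j$ is lifted.

Let $D_y$ be the time of the first drop among $p_1,\dots,p_y$. Let $U_x$ be the time of the last lift among $q_x,\dots,q_h$. Call $[x,y]$ *open* if $D_y<U_x$. Thus $[1,h]$ is open. If $[x,y]$ is open, every connector counted by $c[x,y]$ leaves its start before $D_y$ and reaches its goal after $U_x$. It is therefore buffered in between.

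Suppose that $[x,y]$ is open, $x<y$, and $(y-x)+c[x,y]\ge h$. We claim that $[x+1,y]$ and $[x,y-1]$ are open.

* If $[x+1,y]$ is not, then $U_{x+1}<D_y<U_x$. Just before $D_y$, the objects $p_1,\dots,p_y$ and $q_{x+1},\dots,q_h$ are buffered.
* If $[x,y-1]$ is not, then $D_y<U_x<D_{y-1}$. Just after $U_x$, the objects $p_1,\dots,p_{y-1}$ and $q_x,\dots,q_h$ are buffered.

In either case the load is at least $h+(y-x)+c[x,y]\ge2h$, which proves the claim.

By (1), the hypothesis $(y-x)+c[x,y]\ge h$ holds for every subinterval containing more than half of a dyadic interval. Shrinking from either end shows that both halves of an open dyadic interval are open. Hence all dyadic intervals are open, and every connector is lifted. ∎

Already for $h=512$, this gives $T_{\mathrm{MRB}}\ge3.25\,\mathrm{MFVS}$.

For the upper bound, let $F$ be a minimum feedback vertex set of a symmetric graph, and let $I=V\setminus F$. No arc has both ends in $I$. Fix a plan $P$ of load at most $b$, where $b\ge1$. Define $\psi(1)=0$ and
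$$\psi(s)=\max_{1\le j\le s/2}\big(\psi(j)+\psi(s-j)+\min\{2j,b\}\big).$$

**Lemma IV.4.** Let $\alpha\le\beta$ be states of $P$ with task $(X,Q,Y)$, and suppose $P$ makes $t$ moves of objects of $F$ between them. Some route from $\alpha$ to $\beta$ has load at most $b$ and lifts at most $\psi(t+1)$ objects of $I\cap Q$.

*Proof.* We use induction on $t$. Call these moves $e_1,\dots,e_t$, and try the following route.

1. Replay the segment of $P$, keeping only the drops of objects of $I\cap X$ and the moves $e_i$ that take an object off its start. Perform the latter as lifts.
2. Move all of $I\cap Q$ directly.
3. Replay the segment again, keeping only the lifts of objects of $I\cap Y$ and the moves $e_i$ that take an object to its goal. Perform the latter as drops.

Phases 1 and 2 are legal because objects of $I$ depend only on $F$. At each drop in Phase 3, every object that $P$ has taken off its start by that move is off its start here too. So the route is legal, and it lifts nothing in $I\cap Q$. If its load is at most $b$, we are done. This is always so when $t=0$.

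Otherwise the load exceeds $b$ just after a lift of Phase 1 or just before a drop of Phase 3. Reversal exchanges these cases, so assume the first, at the lift for $e_i$. The buffer then consists of $F\cap X$, some number $u\le i$ of newly lifted objects, and the set $X'$ of objects of $I\cap X$ that $P$ still holds at $e_i$. Hence
$$|F\cap X|+u+|X'|>b.$$

Put $j=\min\{i,\lceil t/2\rceil\}$, and let $\gamma$ be the state of $P$ just before $e_j$. At most $i-u$ of the moves $e_1,\dots,e_i$ are drops. So $\gamma$ holds $X'$ and all but at most $i-u$ objects of $F\cap X$. That is more than $b-i$ objects of $X$. Since $|\gamma|\le b$ and $i\le2j$, the state $\gamma$ holds at most $\min\{2j,b\}$ objects of $I\cap Q$.

Keep the move $e_j$ and apply induction before and after it. A lifted object of $I\cap Q$ is either buffered in $\gamma$ or counted in one of the two parts. The total is at most $\psi(j)+\psi(t+1-j)+\min\{2j,b\}$, and $j\le(t+1)/2$. ∎

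**Theorem IV.2.** Every symmetric dependency graph with $\mathrm{MRB}=r\ge1$ and $\mathrm{MFVS}=\tau$ satisfies
$$T_r\le\tau+(2\tau+1)(2\lceil\log r\rceil+1).$$
For $r\ge2$, the largest ratio $T_{\mathrm{MRB}}/\mathrm{MFVS}$ over symmetric graphs with $1\le\mathrm{MRB}\le r$ is $\Theta(\log r)$.

*Proof.* Unfold $\psi(s)$ into a binary tree with $s$ leaves. A node whose smaller side has $j$ leaves pays $\min\{2j,b\}$.

If $j<b$, charge 2 to each leaf on the smaller side. The values of $j$ at the successive nodes charging one leaf at least double, so each leaf is charged at most $\lceil\log b\rceil$ times. Fewer than $s/b$ nodes have at least $b$ leaves on both sides, and each pays $b$. Thus $\psi(s)\le s(2\lceil\log b\rceil+1)$.

Apply Lemma IV.4 to a whole plan with $b=r$, where $t\le2\tau$, and add at most $\tau$ lifts for $F$. The lower bound follows from Lemma IV.3, because $T_b$ is nonincreasing in $b$. ∎

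## V. An Exact Algorithm for a Fixed Number of Buffers

There may be exponentially many states, even of load zero. We therefore run a dynamic program over tasks.

Any triple $(X,Q,Y)$ with $Q$ disjoint from $X\cup Y$ defines a problem on $H=G[X\cup Q\cup Y]$. It begins with $X$ buffered and the rest of $H$ at start, and ends with $Y$ buffered and the rest at goal.

If the triple is the task of states $\alpha\le\beta$, this problem is equivalent to routing from $\alpha$ to $\beta$. Indeed, every vertex outside $H$ is at its start throughout or at its goal throughout. An arc at such a vertex that is violated between $\alpha$ and $\beta$ would also be violated in $\alpha$ or in $\beta$.

### A. The Dynamic Program

Call a task *primitive* if $|X|=|Y|\le b$ and one of the following holds.

* $X=Y$, and $Q$ is a strong component of $G-X$.
* $X\ne Y$, and $Q$ consists of the interior vertices of all walks from $X\setminus Y$ to $Y\setminus X$ whose interiors avoid $X\cup Y$.

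There are at most $(n+1)^{2b+1}$ primitive tasks.

States are closed under coordinatewise minimum $\wedge$ and maximum $\vee$. Within a task with ends $\alpha,\beta$, we can therefore define $\mathrm{top}(Z)$ as the greatest state in $[\alpha,\beta]$ with buffer $Z$, and $\mathrm{bot}(\nu,Z)$ as the least state in $[\nu,\beta]$ with buffer $Z$, whenever such states exist. Each is found by a graph search in $H-Z$, propagating forced starts backward or forced goals forward.

**Algorithm 1.** Return $\mathrm{Chain}(\emptyset,V,\emptyset)$, storing every value of Prim once it is computed.

$\mathrm{Prim}(X,Q,Y)$, for a primitive task:

1. If $X=Y$ and $Q$ is one vertex without a loop, return 0.
2. Otherwise, if $|X|=b$, return $\infty$.
3. Otherwise, return $1+\min\mathrm{Chain}(X\cup\{v\},\,Q\setminus\{v,w\},\,Y\cup\{w\})$, over all $v\in Q\cup(Y\setminus X)$ and $w\in Q\cup(X\setminus Y)$.

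$\mathrm{Chain}(X,Q,Y)$, for a task with ends $\alpha,\beta$ and $|X|=|Y|=j$:

1. Take as nodes $\alpha$ and all states $\mathrm{top}(Z)$ and $\mathrm{bot}(\mathrm{top}(Z),Z')$ with $|Z|=|Z'|=j$. These include $\beta=\mathrm{top}(Y)$.
2. Join nodes $\mu<\nu$ with different buffers if their task is primitive. The weight is its Prim value.
3. Join nodes $\mu<\nu$ with the same buffer $Z$ if the objects moved between them form a union of strong components $C$ of $G-Z$. The weight is $\sum_C\mathrm{Prim}(Z,C,Z)$.
4. Return the length of a shortest path from $\alpha$ to $\beta$.

Every call from Prim to Chain increases $|X|$, so the recursion ends. Each value of Prim makes at most $n^2$ calls to Chain, each on $n^{O(b)}$ nodes. The total time is $n^{O(b)}$.

Every finite value is the number of lifts of a route of load at most $b$ for its task. In step 3 of Prim, lift $v$, solve the inner task, and drop $w$. In step 3 of Chain, process the components sinks first. Hence the output is at least $T_b$.

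### B. Optimality

Fix an optimal plan with lifted set $B$. The key is to uncross only with states whose buffer lies in $B$. We call these *$B$-states*. The algorithm does not need to know $B$.

An interval $[\alpha,\beta]$ is *flat at level $j$* if:

* some route from $\alpha$ to $\beta$ uses only $B$-states of load at most $b$;
* $|\alpha|=|\beta|=j$, and every $B$-state in $[\alpha,\beta]$ has load at least $j$.

Put $\kappa(\alpha,\beta)=|\{v\in B:\alpha(v)=0<\beta(v)\}|$. This quantity is additive along increasing sequences of states.

**Lemma V.1.** If $[\alpha,\beta]$ is flat at level $j$ and contains a $B$-state $\mu$ of load $j$, then $[\alpha,\mu]$ and $[\mu,\beta]$ are flat at level $j$.

*Proof.* For each state $\sigma$ on the route, $\sigma\wedge\mu$ and $\sigma\vee\mu$ are $B$-states in $[\alpha,\beta]$, and
$$|\sigma\wedge\mu|+|\sigma\vee\mu|=|\sigma|+j.$$
Both loads on the left are at least $j$, so both are at most $|\sigma|$. The states $\sigma\wedge\mu$ lead from $\alpha$ to $\mu$, and the states $\sigma\vee\mu$ lead from $\mu$ to $\beta$. Each sequence changes at most one object at a time, and makes a direct move only where the original does. Deleting repetitions gives the required routes. ∎

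**Lemma V.2.** Let $[\alpha,\beta]$ be flat at level $j$, with task $(X,Q,Y)$.

1. If $\alpha<\beta$ are its only $B$-states of load $j$, then the task is primitive and $\mathrm{Prim}(X,Q,Y)\le\kappa(\alpha,\beta)$.
2. In all cases, $\mathrm{Chain}(X,Q,Y)\le\kappa(\alpha,\beta)$.

*Proof.* We use downward induction on $j\le b$.

*Part 1.* Suppose $Q_1\subseteq Q$ has no arc to $(Q\setminus Q_1)\cup(Y\setminus X)$. Sending $Q_1$ to its goals in $\alpha$ gives a state in $[\alpha,\beta]$ with buffer $X$. This state must be $\alpha$ or $\beta$.

If $X=Y$, it follows that $G[Q]$ is strongly connected. A state with buffer $X$ is constant on each strong component of $G-X$, so $Q$ is a whole component.

If $X\ne Y$, it follows that $Q_1=\emptyset$. Taking $Q_1$ to be the vertices of $Q$ that cannot reach $Y\setminus X$ through $Q$, we see that every vertex of $Q$ can. By reversal, every vertex of $Q$ is also reached from $X\setminus Y$ through $Q$. Conversely, consider a walk from $X\setminus Y$ to $Y\setminus X$ whose interior avoids $X\cup Y$. Its interior vertices are at their goals in $\beta$, by forward propagation, and at their starts in $\alpha$, by backward propagation. So they lie in $Q$, and the task is primitive.

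If the route has a single move, it is a direct move and Prim is 0. Otherwise all its intermediate states have load above $j$. Then $j<b$, and the route begins with a lift of some $v\in B$ and ends with a drop of some $w$. Let $\alpha'$ and $\beta'$ be its second and second-to-last states. The interval $[\alpha',\beta']$ contains neither $\alpha$ nor $\beta$, so it is flat at level $j+1$. Its task is the one tried in step 3 for $v,w$. By induction,
$$\mathrm{Prim}(X,Q,Y)\le1+\kappa(\alpha',\beta')=\kappa(\alpha,\beta).$$

*Part 2.* Set $\mu_0=\alpha$ and $\nu_i=\mathrm{top}(X(\mu_i))$. If $\nu_i\ne\beta$, let $\mu_{i+1}$ be a minimal $B$-state of load $j$ with $\nu_i<\mu_{i+1}\le\beta$. Its buffer differs from that of $\nu_i$, by the definition of top. Minimality then gives $\mu_{i+1}=\mathrm{bot}(\nu_i,X(\mu_{i+1}))$. Thus all these states are nodes of Chain, and the sequence ends at $\beta$.

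By repeated use of Lemma V.1, all intervals between consecutive states of this sequence are flat. Part 1 applies to $[\nu_i,\mu_{i+1}]$ and gives an arc of weight at most $\kappa(\nu_i,\mu_{i+1})$.

If $\mu_i<\nu_i$, refine $[\mu_i,\nu_i]$ into a maximal chain of $B$-states of load $j$. They all have the buffer $Z=X(\mu_i)$. By Lemma V.1 and Part 1, each step moves one strong component of $G-Z$, and its Prim value is at most its $\kappa$ value. So step 3 of Chain gives an arc of weight at most $\kappa(\mu_i,\nu_i)$. Summing along the path proves Part 2. ∎

The interval from the all-0 state to the all-2 state is flat at level 0, with $\kappa=|B|=T_b$. Together with Sec. V-A, this proves the following.

**Theorem V.1.** For every dependency graph on $n$ objects and every $b\ge1$, one can find a shortest plan with at most $b$ running buffers, or report that none exists, in time $n^{O(b)}$.

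## VI. Conclusion and Discussion

For labeled rearrangement with external buffers, MRB tells a designer when a task is feasible. About twice that capacity is needed before the number of extra moves can be bounded in terms of MFVS, and three times that capacity always keeps it within a factor of two. Congruent discs exhibit the full worst case, so the agreement between the two objectives observed in [1] reflects the random instances rather than the object shape. For any fixed capacity, a shortest plan can be found in polynomial time. We have not implemented the algorithm or optimized the constant in its exponent.

Two questions remain. For symmetric graphs, how quickly does the logarithmic ratio fall as $b$ rises above MRB? For general graphs, can $T_b$ be approximated within a constant factor in time $f(b)\,n^{O(1)}$?
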